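# A SHORT PROOF OF A CORRECTED CONVERGENCE THEOREM FOR GOMES'S SQP ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gomes proposed a trust-region SQP algorithm that tests trial points against a piecewise linear function of earlier iterates. His main theorem asserts that the iterates approach feasibility and have a stationary limit point. It assumes smooth data, bounded iterates and model Hessians, short normal steps, successful restorations and regular limit points. We show by an example that the stationarity assertion is false as stated. We give a short proof of the feasibility assertion with no added hypothesis, and of the stationarity assertion under either of two added conditions. The first is that restorations raise the objective by at most a multiple of the constraint violation. The second is that normal steps are sufficiently accurate, as exact ones are. The proof compares the piecewise linear function with a level curve of an exact penalty function.

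**Key words.** sequential quadratic programming, filter methods, exact penalty functions, global convergence.

**AMS subject classifications.** 65K05, 90C55, 90C30

## 1. Introduction.

Consider the nonlinear program

$$
\text{minimize } f(x)\quad\text{subject to}\quad C(x)=0,\quad x\in\Omega=\{x\in\mathbb R^n\mid l\le x\le u\}, \tag{1.1}
$$

where $C:\mathbb R^n\to\mathbb R^m$ has Jacobian $A(x)$ and the bounds may be infinite. With $\|\cdot\|$ the Euclidean norm, put

$$h(x)=\|C(x)\|,\qquad \varphi(x)=\tfrac12h(x)^2.$$

A point is *stationary* if it satisfies the KKT conditions of (1.1), and *$\varphi$-stationary* if it satisfies those for minimizing $\varphi$ on $\Omega$. It is *regular* if the gradients of the $C_i$ and of the active bounds are linearly independent. Equivalently, the columns of $A(x)$ that belong to the free variables span $\mathbb R^m$.

**1.1. The algorithm and its convergence theorem.** The method of Gomes [6] joins the composite step of Gomes, Maciel and Martínez [7] to a convex variant of the filter of Fletcher and Leyffer [4]. Theorem 6.12 of [6] makes two assertions about infinite runs that satisfy assumptions A1–A4 below and whose restorations succeed. First, $\varphi(x_k)\to0$. Second, if all limit points are regular, one of them is stationary. The argument uses fourteen lemmas, together with results from [7]. We know of no other proof.

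The second assertion cannot be proved at its stated strength, because it is false. Lemma 6.7 of [6] bounds the predicted decrease of $\varphi$ from below by $c_4\Delta$ for radii $\Delta<\Delta_6$, and the proof of Lemma 6.11 needs these constants to be independent of $k$. But the predicted decrease is at most $\varphi(x_k)$, so $c_4\Delta_6\le\varphi(x_k)\to0$.

We therefore add a hypothesis, A5, which can be met in either of two ways. One restricts only the restoration. The other restricts only the normal step, and is essentially the inequality that [6] draws from its Lemma 6.8.

**1.2. Related work.** Several of our ingredients are known. Lemma 2.1(a) reduces the acceptance test to the slanting filter of Chin and Fletcher [1]. Karas, Oening and Ribeiro [8] proved feasibility of all limit points for a method with such a filter. Lemma 5.1 contains standard Cauchy estimates (see [2] and [7, Lemmas 6.1–6.3]), which we prove directly. Exploiting the reset of the radius, and examining the least infeasible stored iterate, are ideas of Fletcher, Leyffer and Toint [5], whose analysis also underlies the recent paper [9]. Our condition on the restoration is borrowed from the inexact restoration method of Fischer and Friedlander [3].

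**1.3. Idea and structure of the paper.** In the $(\varphi,f)$-plane, the region $f+\mu h\ge b$ is convex, since $h=\sqrt{2\varphi}$ is concave in $\varphi$. If it contains the stored pairs, it contains the polygon through them. Suppose this happens with $b=\liminf f(x_k)$. If no limit point is stationary, a late step of length about $\delta$ lowers $f$ by a multiple of $\delta$ and raises $h$ by only $O(\delta^2)$. The polygon cannot block such a step, so $f$ repeatedly falls a fixed amount below its lower limit, which is absurd. No area count is needed, and no case distinction on the limiting behavior of the radii.

Sections 2 and 3 describe the method. Section 4 proves feasibility and section 5 proves stationarity. Section 6, which is independent of these proofs, gives the counterexample.

## 2. The piecewise linear function.

We write $f_k,h_k,\varphi_k,C_k,A_k$ for values at the iterate $x_k$, and $z_k=(\varphi_k,f_k)$. Given a symmetric matrix $H_k$, the models at $x_k$ are

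$$Q(s)=f_k+\nabla f(x_k)^Ts+\tfrac12s^TH_ks,\qquad M(s)=\tfrac12\|C_k+A_ks\|^2.$$

A trial step $s$ has predicted and actual reductions

$$
\begin{aligned}
P^{opt}&=Q(0)-Q(s), & A^{opt}&=f_k-f(x_k+s),\\
P^{fsb}&=M(0)-M(s), & A^{fsb}&=\varphi_k-\varphi(x_k+s).
\end{aligned}
$$

Both $P^{fsb}$ and $A^{fsb}$ are at most $\varphi_k$.

Some iterations *store* their pair $z_k$. Let $S$ be the set of these iterations. The set $\mathcal F_k$ is obtained from $\{z_j\mid j\in S,\ j<k\}\cup\{z_k\}$ by discarding dominated pairs and pairs that are not below the segment joining their neighbors. The *polygon* through $\mathcal F_k$ is thus the lower left boundary of the convex hull of all these pairs. It is decreasing, and each pair, discarded or not, is componentwise at least some point of it.

Fix $0<\gamma_f<\gamma_c<1$ and $\gamma_s>0$. Each $z_j\in\mathcal F_k$ is shifted to $(\bar\varphi_j,\bar f_j)$, where

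$$
\bar\varphi_j=\varphi_j-\max\{\gamma_cP^{fsb},\gamma_f\varphi_j\},\qquad
\bar f_j=f_j-\max\{\gamma_fP^{opt},\varphi_j-\bar\varphi_j\}. \tag{2.1}
$$

The function $\mathcal P_k$ interpolates the shifted pairs linearly. It equals $+\infty$ to their left and continues with slope $-\gamma_s$ to their right. The shift preserves the order of both coordinates, so $\mathcal P_k$ is nonincreasing.

A point $w=(w_1,w_2)$ of the polygon is a convex combination of at most two consecutive pairs. We denote by $\bar w$ the same combination of the shifted pairs. It lies on the graph of $\mathcal P_k$.

**LEMMA 2.1.** *Let $\varphi\ge0$ and $\gamma=\min\{\gamma_f,\gamma_s\}$.*

*(a) If $j\in S$, $j\le k$ and $\varphi\ge(1-\gamma_f)\varphi_j$, then $\mathcal P_k(\varphi)\le f_j-\gamma\varphi$.*

*(b) If $\mu\ge0$ and $f_j+\mu h_j\ge b$ for all $z_j\in\mathcal F_k$, then*

$$\mathcal P_k(\varphi)\ge b-\gamma_f|P^{opt}|-\mu\sqrt{2\xi}-(1+\gamma_s)\xi,\qquad\text{where } \xi=\frac{\varphi+\varphi_k}{1-\gamma_f}.$$

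*Proof.* (a) Let $w$ be the rightmost point of the polygon with $(1-\gamma_f)w_1\le\varphi$. Since $z_j$ is at least some point of the polygon, $w$ exists and $w_2\le f_j$. By (2.1),

$$\bar w_1\le(1-\gamma_f)w_1\le\varphi,\qquad \bar w_2\le f_j-\gamma_fw_1.$$

If $w$ is not the right end of the polygon, then $w_1\ge\varphi$ and $\mathcal P_k(\varphi)\le\bar w_2\le f_j-\gamma\varphi$. If it is, then

$$\mathcal P_k(\varphi)=\bar w_2-\gamma_s(\varphi-\bar w_1)\le f_j-\gamma(w_1+\varphi-\bar w_1)\le f_j-\gamma\varphi.$$

(b) We may assume $\mathcal P_k(\varphi)$ is finite. Then $(\varphi,\mathcal P_k(\varphi))=\bar w+t(1,-\gamma_s)$ for some $w$ on the polygon and some $t\ge0$. By (2.1),

$$\bar w_1\ge w_1-(\varphi_k+\gamma_fw_1),\qquad \bar w_2\ge w_2-\gamma_f|P^{opt}|-(\varphi_k+\gamma_fw_1).$$

The first inequality gives $(1-\gamma_f)w_1+t\le(1-\gamma_f)\xi$. Hence $w_1$, $t$ and $\varphi_k+\gamma_fw_1$ are all at most $\xi$. Concavity of the square root gives $w_2\ge b-\mu\sqrt{2w_1}$. Substituting these bounds in $\mathcal P_k(\varphi)=\bar w_2-\gamma_st$ proves the claim. $\square$

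## 3. The SQP algorithm.

We now restate Algorithm 3.1 of [6]. Its remaining parameters satisfy $0<\gamma_r<\gamma_g<1$, $\ \gamma_m,\alpha_R\in(0,1)$, $\ 0<\Delta_{min}<\Delta_{rest}$ and $\gamma_n,\gamma_t,\kappa,\epsilon_h,\beta>0$. Orthogonal projection is denoted by $\Pi$.

**ALGORITHM 3.1.** Start with $k=0$, $x_0\in\Omega$ and $\Delta=\Delta_0\ge\Delta_{min}$. Repeat the following steps.

1. *Normal step.* If $h_k=0$, put $s_n=0$. Otherwise let $d_n=\Pi_\Omega(x_k-\gamma_n\nabla\varphi(x_k))-x_k$. Choose $s_n$ in the box $\{s\mid x_k+s\in\Omega,\ \|s\|_\infty\le0.8\Delta\}$. The decrease $M(0)-M(s_n)$ must be at least $0.9$ times the best one attained in this box on the ray $td_n$, $t\ge0$.

2. *Trial step.* Let $\mathcal T=\{d\mid A_kd=0,\ x_k+s_n+d\in\Omega\}$ and $d_t=\Pi_{\mathcal T}(-\gamma_t\nabla Q(s_n))$. Choose $s\in s_n+\mathcal T$ with $\|s\|_\infty\le\Delta$. The decrease $Q(s_n)-Q(s)$ must be at least $0.9$ times the best one attained under these constraints on the ray $s_n+td_t$, $t\ge0$.

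3. *Test.* The trial is accepted if
$$f(x_k+s)<\mathcal P_k(\varphi(x_k+s)) \tag{3.1}$$
and, in case $P^{opt}\ge\kappa\varphi_k$, some $\theta\in[\gamma_m,1]$ satisfies
$$\theta A^{opt}+(1-\theta)A^{fsb}\ge\gamma_g\,[\theta P^{opt}+(1-\theta)P^{fsb}]. \tag{3.2}$$

4. *Update.* If the trial is rejected, set $\Delta\leftarrow\alpha_R\|s\|_\infty$. If it is accepted, do the following: store $z_k$ if $P^{opt}<\kappa\varphi_k$ or $A^{opt}<\gamma_rP^{opt}$; put $x_{k+1}=x_k+s$; choose a new $\Delta\ge\Delta_{min}$; increase $k$.

5. *Restoration.* This step is performed only if $\Delta<\Delta_{rest}$ and $\varphi_k>\epsilon_h\Delta^2$. Find $x_{k+1}\in\Omega$ with
$$\varphi_{k+1}<\epsilon_h\Delta^2\quad\text{and}\quad f_{k+1}<\mathcal P_k(\varphi_{k+1}). \tag{3.3}$$
Then store $z_k$, set $\Delta\leftarrow\max\{\beta\Delta_{rest},\Delta_{min}\}$ and increase $k$. The restoration *fails* if it leads instead to an infeasible $\varphi$-stationary point.

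Where the pseudocode of [6] is ambiguous, we have followed the accompanying text. That text takes $\theta\in[\gamma_m,1]$ (after (2.9)), assumes that no retained pair is dominated (proof of Lemma 5.1), and starts every iteration with $\Delta\ge\Delta_{min}$ (proof of Lemma 6.10). In step 5 we form $\mathcal P_k$ with the predicted reductions of the latest trial. Our convergence proof applies only Lemma 2.1(a) to restorations, and that part holds for any values of these reductions.

Three facts follow directly. By (3.2), $A^{fsb}\le\varphi_k$ and $P^{fsb}\ge0$, an accepted trial with $P^{opt}\ge\kappa\varphi_k$ satisfies

$$A^{opt}\ge\gamma_gP^{opt}-\varphi_k/\gamma_m. \tag{3.4}$$

If $\varphi_k=0$, then $P^{opt}\ge0$, so (3.4) applies and $z_k$ is not stored. Together with step 4, this gives

$$k\in S\ \Rightarrow\ \varphi_k>0,\qquad\quad k\notin S\ \Rightarrow\ f_{k+1}\le f_k-\gamma_r\kappa\varphi_k. \tag{3.5}$$

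Finally, a reduced radius is tried only if it did not trigger step 5. Hence every trial has

$$\Delta\ge\Delta_{min}\quad\text{or}\quad\varphi_k\le\epsilon_h\Delta^2. \tag{3.6}$$

From now on $\{x_k\}$ is an infinite sequence generated by the algorithm. The assumptions of [6] are these.

**A1.** $f$ and $C$ are of class $C^2$.

**A2.** $\{H_k\}$ is bounded.

**A3.** $\{x_k\}$ is bounded.

**A4.** There is a constant $\kappa_n$ such that $\|s_n\|\le\kappa_nh_k$ in every trial.

## 4. The iterates approach feasibility.

**LEMMA 4.1.** *If A1 and A3 hold and no restoration fails, then $\varphi_k\to0$.*

*Proof.* Suppose $\varphi^*=\limsup\varphi_k>0$, and take a subsequence along which $\varphi_k\to\varphi^*$ and $f_k$ converges. Let $k<k'$ be two late indices in it. Then $\varphi_{k'}\ge(1-\gamma_f)\varphi_j$ for all $j\ge k$.

If $S$ does not meet $[k,k')$, then $f_k-f_{k'}\ge\gamma_r\kappa\varphi_k$ by (3.5). Otherwise let $j$ be the first index of $S$ in $[k,k')$, so that $f_j\le f_k$. By (3.1) or (3.3), and Lemma 2.1(a),

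$$f_{k'}<\mathcal P_{k'-1}(\varphi_{k'})\le f_k-\gamma\varphi_{k'}.$$

In both cases $f_k-f_{k'}$ is bounded away from zero, a contradiction. $\square$

## 5. Under one more assumption, some limit point is stationary.

The added hypothesis is the following.

**A5.** At least one of these conditions holds.

- **(R)** There is $\kappa_r>0$ such that every restoration satisfies $f_{k+1}\le f_k+\kappa_rh_k$.
- **(N)** There are $\nu>\gamma_f$ and $K_N>0$ such that, for large $k$, every trial with $\Delta\ge K_Nh_k$ has $P^{fsb}\ge\nu\varphi_k$.

Condition (R) holds if there are only finitely many restorations. Under A1 and A3, it also holds if restoration steps obey the bound that A4 imposes on normal steps.

Condition (N) asks for slightly more than the fraction $\gamma_f$ of the infeasibility to be removed in the model, and [6] suggests $\gamma_f=10^{-4}$. In the setting of Lemma 4.1, it holds with $\nu=1$ if the limit points are regular and $s_n$ minimizes $M$ in its box. Indeed, near a feasible regular point, $A_ks=-C_k$ has a solution of size $O(h_k)$ that moves only the variables free at that point.

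We argue by contradiction, so the three lemmas of this section assume:

**(H)** A1–A4 hold, no restoration fails, and every limit point of $\{x_k\}$ is regular and not stationary.

Then $h_k\to0$ by Lemma 4.1. By Taylor's theorem there is $B>0$ such that every trial with $\|s\|_\infty\le1$ satisfies

$$|A^{opt}-P^{opt}|\le B\|s\|_\infty^2,\qquad \|C(x_k+s)-C_k-A_ks\|\le B\|s\|_\infty^2. \tag{5.1}$$

Constants, including those in $O(\cdot)$, never depend on $k$, on the trial, or on the number $\delta$ used below. We begin with the Cauchy estimates.

**LEMMA 5.1.** *Under (H), there are $c\in(0,1)$ and $K>0$ such that, for large $k$, every trial satisfies*

$$\|C_k+A_ks\|\le(1-c)h_k,\qquad P^{opt}\ge c\min\{\Delta,1\}-Kh_k. \tag{5.2}$$

*Proof.* The limit points form a compact set, and every neighborhood of this set contains all late iterates. So it suffices to prove (5.2) for $x_k$ near one limit point $x^*$. Let $I$ index the variables that are free at $x^*$.

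*Normal step.* We may assume $h_k>0$. Let $g=\nabla\varphi(x_k)=A_k^TC_k$. Regularity gives $\|g_I\|\ge\sigma h_k$ for a constant $\sigma>0$. Since $g$ is small, $(d_n)_I=-\gamma_ng_I$, and $g_i(d_n)_i\le0$ for every $i$. Hence

$$g^Td_n\le-\gamma_n\sigma^2h_k^2,\qquad \|d_n\|\le\gamma_n\|g\|=O(h_k).$$

Also $h_k=O(\Delta)$ by (3.6). So, for a small constant $t\in(0,1]$, the step $td_n$ lies in the box of step 1 and

$$M(0)-M(td_n)=-tg^Td_n-\tfrac12t^2\|A_kd_n\|^2\ge\tfrac12t\gamma_n\sigma^2h_k^2.$$

The step $s_n$ achieves $0.9$ of this decrease, and $A_ks=A_ks_n$. This proves the first inequality.

*Tangential step.* Since $x^*$ is feasible and not stationary, Farkas' lemma gives $v$ with $A(x^*)v=0$, $x^*+v\in\Omega$ and $\nabla f(x^*)^Tv<0$. Shorten $v$ so that the variables in $I$ are still free at $x^*+v$ and

$$\nabla f(x^*)^Tv+\|v\|^2/(2\gamma_t)=-2a<0.$$

Now let $g=\nabla Q(s_n)$ and $v'=x^*+v+e-x_k-s_n$, where $e$ is the shortest vector supported on $I$ that makes $A_kv'=0$. As $x_k\to x^*$, A2, A4 and regularity give $s_n\to0$, $e\to0$, $v'\to v$ and $g\to\nabla f(x^*)$, uniformly over the trials. In particular $v'\in\mathcal T$ for $x_k$ near $x^*$.

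The projection $d_t$ minimizes $g^Td+\|d\|^2/(2\gamma_t)$ on $\mathcal T$. Comparison with $v'$ gives $g^Td_t\le-a$ for $x_k$ near $x^*$. Since $0\in\mathcal T$, we also have $\|d_t\|\le\gamma_t\|g\|=O(1)$.

Take $t=t'\min\{\Delta,1\}$ with a small constant $t'\in(0,1]$. Then $td_t\in\mathcal T$, $\|td_t\|_\infty\le0.2\Delta$ and $Q(s_n)-Q(s_n+td_t)\ge at/2$. Step 2 therefore gives $Q(s_n)-Q(s)\ge0.45\,at$. Since $|Q(0)-Q(s_n)|=O(h_k)$ by A4, the second inequality follows. $\square$

Call a trial *$\delta$-short* if $\Delta\ge\delta$ and $\|s\|_\infty<\delta/\alpha_R$. These are exactly the trials whose rejection would take the radius from at least $\delta$ to below $\delta$. The next lemma shows that no other trials need to be examined.

**LEMMA 5.2.** *Under (H), there are $K_0,\delta_0>0$ such that the following holds for large $k$ and all $\delta>0$ with $K_0h_k\le\delta\le\delta_0$. Every trial with $\Delta\ge\delta$ has $P^{opt}\ge c\delta/2$. Moreover, if every $\delta$-short trial of iteration $k$ satisfies (3.1), then*

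$$k\notin S\qquad\text{and}\qquad f_k-f_{k+1}\ge\gamma_rc\delta/2.$$

*Proof.* Take $K_0=\max\{2K/c,(2\epsilon_h)^{-1/2}\}$. Then (5.2) gives the first claim, and $\varphi_k\le\epsilon_h\delta^2$. If $\delta_0\le\min\{\alpha_R,\Delta_{min}\}$ is small enough, every trial with $\Delta\ge\delta$ therefore has

$$\kappa\varphi_k\le P^{opt},\qquad \varphi_k/\gamma_m\le(\gamma_g-\gamma_r)P^{opt}, \tag{5.3}$$

and every $\delta$-short trial has $A^{opt}\ge P^{opt}-O(\delta^2)\ge\gamma_gP^{opt}$. The last inequality is (3.2) with $\theta=1$.

So, under the stated condition, no $\delta$-short trial is rejected. The radius starts at or above $\Delta_{min}\ge\delta$ and never drops below $\delta$ during iteration $k$. As $\varphi_k\le\epsilon_h\delta^2$, there is no restoration, and the iteration ends with an accepted trial. By (3.4) and (5.3), this trial has $A^{opt}\ge\gamma_rP^{opt}$ and $P^{opt}\ge\kappa\varphi_k$. Both conclusions follow. $\square$

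Put $f_*=\liminf f_k$. We now place the stored pairs above a level curve of $f+\mu h$. This is the only use of A5, and either half of the proof can be read without the other.

**LEMMA 5.3.** *Under (H) and A5, there is $\mu\ge0$ such that $f_j+\mu h_j\ge f_*$ for all $j\in S$.*

*Proof.* Since $h_j>0$ on $S$, finitely many indices can always be accommodated by increasing $\mu$.

*Suppose (R) holds.* Take $\mu=\max\{K/c,\ \kappa_r/(1-\sqrt{1-\gamma_f})\}$ and $\Phi_k=f_k+\mu h_k$. It suffices to show that $\Phi_k$ is eventually nonincreasing, because its limit is then $f_*$.

A restoration reduces $h$. If it does not reduce $f$, then $h_{k+1}<\sqrt{1-\gamma_f}\,h_k$ by (3.3) and Lemma 2.1(a), and (R) gives $\Phi_{k+1}\le\Phi_k$.

For a late accepted trial with $\|s\|_\infty\le\delta_1:=\min\{1,c/((1+\mu)B)\}$, (5.1) and (5.2) give

$$\Phi_{k+1}-\Phi_k\le-c\|s\|_\infty+(K-\mu c)h_k+(1+\mu)B\|s\|_\infty^2\le0.$$

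For a late accepted trial with $\|s\|_\infty>\delta_1$, (5.2) gives $P^{opt}\ge c\delta_1/2\ge\kappa\varphi_k$. Then, by (3.4) and $h_k\to0$,

$$f_k-f_{k+1}\ge\gamma_gc\delta_1/2-\varphi_k/\gamma_m\ge\mu h_{k+1},$$

so again $\Phi_{k+1}\le\Phi_k$.

*Suppose (N) holds.* We show that $S$ is finite. If not, there are arbitrarily large $k\in S$ with $\varphi_k<\varphi_j$ for all earlier $j\in S$. For such $k$, the leftmost pair of $\mathcal F_k$ is $z_k$. Take $\delta=\max\{K_0,K_N\}h_k$. By (5.1), a $\delta$-short trial has $\varphi(x_k+s)=\varphi_k-P^{fsb}+O(h_k^3)$. Hence, by (2.1) and (N),

$$\bar\varphi_k-\varphi(x_k+s)\ge\min\{(1-\gamma_c)\nu,\ \nu-\gamma_f\}\,\varphi_k-O(h_k^3)>0$$

for large $k$. The right side of (3.1) is then $+\infty$, and Lemma 5.2 gives $k\notin S$, a contradiction. $\square$

We can now prove the corrected form of [6, Theorem 6.12].

**THEOREM 5.4.** *Let Algorithm 3.1 generate an infinite sequence $\{x_k\}$ satisfying A1–A4.*

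*(i) Either a restoration leads to an infeasible $\varphi$-stationary point, or $\varphi(x_k)\to0$.*

*(ii) If A5 holds, no restoration fails and all limit points are regular, then some limit point is stationary.*

*(iii) If A5 holds and all $\varphi$-stationary points are feasible and regular, then some limit point is feasible, regular and stationary.*

*Proof.* Part (i) is Lemma 4.1.

Suppose the conclusion of (ii) fails. Then (H) holds, and we take $\mu$ from Lemma 5.3. Given a small $\delta>0$, there are arbitrarily large $k$ with

$$h_k\le\delta^2,\qquad |f_k-f_*|\le\delta^2,\qquad f_{k+1}\ge f_*-\delta^2.$$

In particular $K_0h_k\le\delta\le\delta_0$. A $\delta$-short trial of such an iteration has $P^{opt}\ge c\delta/2$. By (5.1) and (5.2), it also has $h(x_k+s)=O(\delta^2)$ and

$$f(x_k+s)\le f_*-P^{opt}+O(\delta^2).$$

Lemma 2.1(b), with $b=f_*-\delta^2$ and $\xi=O(\delta^4)$, gives

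$$\mathcal P_k(\varphi(x_k+s))\ge f_*-\gamma_fP^{opt}-O(\delta^2).$$

Since $(1-\gamma_f)P^{opt}\ge(1-\gamma_f)c\delta/2$, the trial satisfies (3.1) if $\delta$ is small. Lemma 5.2 now yields

$$\gamma_rc\delta/2\le f_k-f_{k+1}\le2\delta^2,$$

which is false for small $\delta$. This proves (ii).

In (iii) no restoration can fail. By (i) every limit point is feasible, hence $\varphi$-stationary, hence regular. So (ii) applies. $\square$

## 6. Assumption A5 cannot be omitted.

In the following example the normal steps are Cauchy steps for badly scaled constraints, and each restoration raises $f$ by an amount of order $\sqrt{h_k}$. No pair is ever discarded and every trial violates (3.1). Thus the conventions on $\theta$, on dominated pairs and on the radius after an accepted trial play no role.

**PROPOSITION 6.1.** *For every admissible choice of the parameters and of $\Delta_0$, there are a problem (1.1) and an infinite run of Algorithm 3.1 with the following properties. Assumptions A1–A4 hold, all $\varphi$-stationary points are feasible and regular, and no restoration fails. Yet $\{x_k\}$ converges to a point that is not stationary.*

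*Proof.* Put $R=\max\{\Delta_0,\beta\Delta_{rest}\}$, $\varphi_0=R/\gamma_f$ and $\varepsilon=\sqrt{\gamma_f/8}$. Choose

$$0<q<\min\{1-\gamma_f,\ \alpha_R^2,\ \alpha_R^2\epsilon_h\Delta_{min}^2/\varphi_0\},$$

and define

$$G(\xi)=-\frac{24\,\xi^{1/4}}{\gamma_fq^{3/4}},\qquad \varphi_k=q^k\varphi_0,\qquad t_k=G(\varphi_k),\qquad r_k=\sqrt{\frac{2\varphi_k}{1+\varepsilon^2}}.$$

The problem, in the variables $x=(t,y_1,y_2,y_3)$, is

$$\text{minimize } t\quad\text{subject to}\quad C(x)=(y_1-t^2,\ y_2,\ \varepsilon y_3)=0,\quad t\ge t_0-R-\gamma_t.$$

The $y$ variables are always free and their columns in $A(x)$ are independent. So every point of $\Omega$ is regular and every $\varphi$-stationary point is feasible. The only stationary point is the solution, at which the bound is active. The bound is too distant to affect any computation below.

Let $x_k=(t_k,\ t_k^2,\ \varepsilon r_k,\ r_k/\varepsilon)$. Then $C_k=r_k(0,\varepsilon,1)$, $\varphi(x_k)=\varphi_k$, and $x_k$ tends to the origin, which is not stationary. We show by induction that the algorithm can generate $\{x_k\}$, with a restoration at every iteration. Take $H_k=0$, and in steps 1 and 2 take the best points on the two rays.

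*The trials.* Iteration $k$ starts with $\Delta\le R$. Since $\nabla\varphi(x_k)=\varepsilon r_k(0,0,1,1)$, the step $s_n$ is a multiple of $(0,0,1,1)$, and $A_ks_n$ is the same multiple of $(0,1,\varepsilon)$. As $\|A_ks_n\|\le2h_k$, A4 holds. The cosine of the angle between $(0,1,\varepsilon)$ and $C_k$ is $2\varepsilon/(1+\varepsilon^2)$, so

$$P^{fsb}\le4\varepsilon^2\varphi_k=\gamma_f\varphi_k/2. \tag{6.1}$$

The null space of $A_k$ is spanned by $(1,2t_k,0,0)$, and $Q$ is linear. Hence

$$s=s_n-\tau(1,2t_k,0,0),\qquad \tau=\Delta/\max\{1,2|t_k|\}\le R,\qquad \|s\|_\infty=\Delta.$$

It follows that $f(x_k+s)=f_k-\tau$ and $\varphi_+:=\varphi(x_k+s)=\varphi_k-P^{fsb}+\tau^4/2$. With $\xi=\varphi_+/(1-\gamma_f)$, (6.1) gives $\xi\ge(1+\gamma_f/2)\varphi_k+\tau^4/2$. Therefore

$$\xi-\varphi_k\ge\gamma_f\xi/3,\qquad \xi^{1/4}\ge\tau/2. \tag{6.2}$$

*Every trial is rejected.* The pairs $z_k,\dots,z_0$ lie on the graph of the strictly convex decreasing function $G$, so none is discarded. By (2.1) and (6.1), $\bar\varphi_j=(1-\gamma_f)\varphi_j$ and $\bar f_j\le f_j-\gamma_f\varphi_j$ for all $j\le k$.

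If $\xi\ge\varphi_0$, then $\mathcal P_k(\varphi_+)\le\bar f_0\le f_0-R\le f_k-\tau$.

If $\xi<\varphi_0$, then $\mathcal P_k(\varphi_+)$ is at most the height of the unshifted polygon at $\xi$. Each segment over $[\varphi_k,\xi]$ ends at an abscissa at most $\xi/q$, so its slope is at most $G'(\xi/q)=-6\xi^{-3/4}/\gamma_f$. By (6.2),

$$\mathcal P_k(\varphi_+)\le f_k-\frac{6}{\gamma_f}\,\xi^{-3/4}(\xi-\varphi_k)\le f_k-2\xi^{1/4}\le f_k-\tau.$$

In both cases (3.1) fails.

*The restoration may return $x_{k+1}$.* Each rejection multiplies $\Delta$ by $\alpha_R$, so step 5 is eventually triggered. By (3.6), applied to the last trial, the radius at that moment satisfies

$$\epsilon_h\Delta^2\ge\alpha_R^2\min\{\epsilon_h\Delta_{min}^2,\ \varphi_k\}>q\varphi_k=\varphi_{k+1}.$$

Also $\varphi_{k+1}<\bar\varphi_k$, so $\mathcal P_k(\varphi_{k+1})=+\infty$. Thus $x_{k+1}$ satisfies (3.3), which completes the induction. $\square$

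## 7. Conclusions.

The feasibility assertion of [6, Theorem 6.12] holds under its original assumptions, but the stationarity assertions do not. They can fail only if conditions (R) and (N) are both violated. Under either condition, they follow from the Cauchy estimates and the convexity of the region $f+\mu h\ge b$. An implementation can secure them by solving the normal subproblem exactly, or by keeping restoration steps within a fixed multiple of $\|C(x_k)\|$.
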